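# Inference for L-infinity Synthetic Controls When the Weights Do Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theory of the $L_\infty$-regularized synthetic control estimator assumes a fixed number $J$ of control units and a small penalty. We allow $J$ to be any constant multiple of the number $T_0$ of pre-treatment periods, including $J>T_0$. Any nonrandom penalty level is allowed if the fit stays away from interpolation, which is an observable condition. In this regime the weights need not converge to a nonrandom vector, as existing large-sample theory requires. For stationary linear processes with strong factors and non-Gaussian shocks, we prove that a cross-fitted estimator of the average treatment effect is asymptotically normal, and we give a confidence interval. The original estimator is asymptotically normal in this regime under Gaussian shocks, and for $J=o(T_0/\log^3T_0)$ under log-concave shocks. The latter range is sharp up to the logarithmic factor.

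## 1 Introduction

Evaluating a policy that reaches a single region or firm requires an estimate of what would have happened without it, together with a measure of its precision. The synthetic control (SC) method of Abadie et al. (2010) builds that estimate from a weighted combination of untreated units. Wang, Xing and Ye (2025), henceforth WXY, choose the weights by least squares with an $L_\infty$ or $L_1+L_\infty$ penalty, which spreads weight over many controls. Following Li (2020), their Theorems 2 and 3 give limit laws for the weights and the average treatment effect (ATE) when $J$ is fixed and the penalty level is $O(\sqrt{T_0})$. They leave open the case $J\ge T_0$ and the construction of confidence intervals.

Other large-sample results allow many controls, provided the weights settle near a nonrandom vector. The cross-fitted $t$-test of Chernozhukov, Wüthrich and Zhu (2018), the closest work to ours, assumes $\ell_2$-consistency for a true or pseudo-true value. Hirshberg (2021) and Fry (2026) rely on rates of convergence. Dense weights need not behave this way. When $J$ is proportional to $T_0$, errors of order $T_0^{-1/2}$ in each coordinate add up to a vector whose length does not vanish. Spruk (2026) accommodates arbitrary weights under Gaussian noise, but estimates the baseline from a single held-out block.

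Here we address both open problems without assuming that the weights converge. Our main result, Theorem 3, gives asymptotic normality and a consistent standard error for a cross-fitted $L_\infty$ estimator when $J=O(T_0)$. It needs neither sparsity, correct specification, Gaussian shocks, nor an added ridge penalty. Theorem 4 extends the limit law of the original estimator to growing $J$. Proposition 5 shows that skewed shocks can bias the original estimator when $J$ is proportional to $T_0$, so some modification is necessary there.

Inference with inconsistent nuisance estimates has mostly been studied for independent observations. Wager et al. (2016), Jiang et al. (2022) and Celentano and Wainwright (2023) treat Gaussian covariates. Fava (2026) proves a central limit theorem for cross-fitting under high-level locality and stability conditions, with a cross-fold correlation that need not vanish. We show from primitive conditions that this correlation does vanish in our serially dependent setting. The reason is that the weights are asymptotically determined by the *ranks* of the shocks, whereas averages of the shocks depend only on their *order statistics*.

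Section 2 describes the method and Section 3 its cross-fitted implementation. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Supplementary Appendix.

## 2 Method

Units $j=1,\dots,J+1$ are observed at times $t=1,\dots,T_0+T_1$. Only unit 1 is treated. Its outcome $Y_{1t}$ equals $Y_{1t}(0)$ up to time $T_0$ and $Y_{1t}(0)+\delta_{1t}$ afterwards. The row vector $Y_t$ collects the control outcomes. The target is $\delta_1=\mathbb E\delta_{1t}$.

### 2.1 Penalized Regression Methods

For nonrandom $\lambda\ge0$ and $\alpha\in[0,1]$, let
$$\mathcal P(\omega)=\lambda\{\alpha\|\omega\|_1+(1-\alpha)\|\omega\|_\infty\}.$$
The *original estimator* of WXY is
$$(\hat\mu,\hat\omega)\in\arg\min_{\mu,\omega}\ \frac12\sum_{t=1}^{T_0}(Y_{1t}-\mu-Y_t\omega)^2+\mathcal P(\omega),\qquad 
\hat\delta_1=\frac1{T_1}\sum_{t>T_0}(Y_{1t}-\hat\mu-Y_t\hat\omega).$$
WXY omit the intercept when stating their theorems. We keep it throughout.

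### 2.2 Free Weights

The penalty ties some weights at the largest magnitude and sets others to zero. Call weight $j$ *free* if $0<|\hat\omega_j|<\|\hat\omega\|_\infty$. For $\kappa\in(0,1)$, let $\mathcal E_\kappa$ be the observable event that every fit used by the estimator has at most $(1-\kappa)N$ free weights. Here $N$ is the number of periods in that fit.

**Definition 1.** An estimator is *non-interpolating* if $\lim_{\kappa\downarrow0}\liminf\Pr(\mathcal E_\kappa)=1$.

This holds for every penalty level if $\limsup J/N<1$. Proposition 2 gives a sufficient condition for larger $J$.

## 3 Implementation

We use the cross-fitting scheme of Chernozhukov, Wüthrich and Zhu (2018), adding short buffers and block-specific intercepts and changing the standard error. Fix $K\ge2$ and let $q=\lceil\log^2T_0\rceil$.

**Algorithm 1.**

1. Split $\{1,\dots,T_0\}$ into consecutive blocks $I_1,\dots,I_K$ whose sizes $n_k$ differ by at most one. Let $S_k$ be $I_k$ without its first and last $q$ periods. Let $I_0$ be the post-treatment period, with $n_0=T_1$.
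2. For $k=1,\dots,K$, compute
$$\hat\omega^{(k)}\in\arg\min_\omega\ \frac12\sum_{1\le l\le K,\ l\ne k}\ \min_{\mu_l}\sum_{t\in S_l}(Y_{1t}-\mu_l-Y_t\omega)^2+\mathcal P(\omega).$$
Let $\hat\omega^{(0)}$ be the average of these $K$ vectors.
3. For $k=0,\dots,K$ and $t\in I_k$, put $x_t=Y_{1t}-Y_t\hat\omega^{(k)}$. Let $\bar x_k$ be its average over $I_k$.
4. With $\ell=\lfloor\sqrt{n_k}\rfloor$, cut the first $\ell^2$ periods of $I_k$ into $\ell$ runs of length $\ell$. Let $\hat\sigma_k^2$ be the sample variance of the normalized run sums $\ell^{-1/2}\sum x_t$.
5. Return
$$\hat\delta_1^{\rm cf}=\bar x_0-\frac1K\sum_{k=1}^K\bar x_k,\qquad \hat V=\frac{\hat\sigma_0^2}{T_1}+\frac1{K^2}\sum_{k=1}^K\frac{\hat\sigma_k^2}{n_k},$$
and the interval $\mathrm{CI}=\hat\delta_1^{\rm cf}\pm z_{1-\eta/2}\hat V^{1/2}$, where $z_{1-\eta/2}$ is the standard normal quantile.

After demeaning within each $S_l$, step 2 is the quadratic program solved by WXY.

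## 4 Theoretical Results

Limits are taken as $T_0,T_1\to\infty$. The model and $(\lambda,\alpha)$ may change with the sample size, while $K$ and the constants $c,C>0$, $\rho\in(0,1)$ and $\nu>4$ do not. Minimizers are chosen measurably. A statement "$U=O_P(a)$ on $\mathcal E_\kappa$" means that $U1_{\mathcal E_\kappa}=O_P(a)$, and similarly for $o_P$.

Let $Z_t$ be the vector $(Y_{1t}(0),Y_t)^\top$ minus its time-invariant mean, and write $\beta=\beta(\omega)=(1,-\omega^\top)^\top$. Unmarked norms are Euclidean or spectral.

**Assumption 4.1.** We have
$$Z_t=\sum_{s\ge0}A_s\xi_{t-s},\qquad \delta_{1t}=\delta_1+\sum_{s\ge0}b_s^\top\xi_{t-s}.$$
The shocks $\xi_t\in\mathbb R^p$, with $p\le CT_0$, are i.i.d. over $t\in\mathbb Z$. Their coordinates are independent, with mean zero, variance one, densities at most $C$, and $\nu$-th absolute moments at most $C$. With $\|v\|_A=\|A_0^\top v\|$,
$$\|A_s^\top v\|\le C\rho^s\|v\|_A\ \text{ for all }v,\qquad\|b_s\|\le C\rho^s.$$

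Put $\Psi=\sum_sA_s$ and $b=\sum_sb_s$. The long-run standard deviations of $Y_{1t}-Y_t\omega$ before and after treatment are
$$\sigma_u(\omega)=\|\Psi^\top\beta\|,\qquad\sigma_v(\omega)=\|\Psi^\top\beta+b\|.$$

**Assumption 4.2.**

1. All eigenvalues of $A_0A_0^\top$ are at least $c$, all but $o(T_0)$ of them are at most $C$, and $(A_0A_0^\top)_{11}\le C$.
2. The treated unit has a shock of its own: $|(A_0)_{11}|\ge c$, and $(A_s)_{j1}=0$ for all $j\ge2$ and $s\ge0$.
3. For all $\omega$, $\min\{\sigma_u(\omega),\sigma_v(\omega)\}\ge c\|\beta\|_A$.

These assumptions imply $J=O(T_0)$. They allow a growing number of arbitrarily strong factors, as well as dynamics that differ across units. They cover the simulation designs of WXY, in which $A_s=A_0D_s$ with $D_s$ a diagonal matrix of moving average coefficients. No true weight vector is assumed.

### 4.1 Asymptotic Results for the Weights

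Since the weights may have no nonrandom limit, we compare them with a random vector. The *blocks* are $I_1,\dots,I_K$ for the cross-fitted estimator. For the original estimator there is a single block, $\{1-q,\dots,T_0\}$.

Within each block and each of the $p$ shock series, keep the ranks and replace the order statistics by those of an independent sample from the same law. Call the result $\xi_t^*$. For each fit, let $\omega^*$ be the weights obtained when $Z_t$ is replaced by $Z_t^*=\sum_{s\le q}A_s\xi^*_{t-s}$. When needed, we identify $\omega\in\mathbb R^J$ with $(0,\omega^\top)^\top$.

**Theorem 1 (Decoupling of the weights).** *Under Assumptions 4.1 and 4.2, the vectors $\omega^*$ of all fits used by an estimator are jointly independent of the block averages of the shocks and the post-treatment shocks. There is $c'>0$ such that, for each fit and each $\kappa$,*
$$\|\hat\beta\|_A=O_P(1),\qquad\|\hat\omega-\omega^*\|_A=O_P(T_0^{-c'})\quad\text{on }\mathcal E_\kappa.$$
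*If the shocks have log-concave densities, the second bound improves to $O_P(T_0^{-1/2}\log^{3/2}T_0)$.*

This independence takes the place of consistency in what follows. The next result verifies Definition 1 for dense designs with more controls than periods.

**Proposition 2.** *Let Assumptions 4.1 and 4.2 hold. Suppose that $Y_{1t}(0)=\mu^0+Y_t\omega^0+u_t$, where $u_t=\sum_s(A_s)_{11}\xi_{t-s,1}$ and this first shock series is Gaussian. If $\mathcal P(\omega^0)=o(T_0)$ and $\lambda(1-\alpha)\ge c_0T_0\sqrt J$ for some $c_0>0$, then both estimators are non-interpolating.*

The designs of WXY have $\|\omega^0\|_\infty\le3/J$. For $\alpha=0$ and $J\asymp T_0$, the proposition therefore covers $c_0T_0^{3/2}\le\lambda=o(T_0^2)$, however small $c_0$ is.

### 4.2 Asymptotic Results for the Average Treatment Effects

**Theorem 3 (Cross-fitted estimator).** *Let Assumptions 4.1 and 4.2 hold, and put*
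$$V=\frac{\sigma_v^2(\hat\omega^{(0)})}{T_1}+\frac1{K^2}\sum_{k=1}^K\frac{\sigma_u^2(\hat\omega^{(k)})}{n_k}.$$

1. *If the estimator is non-interpolating, then*
$$\frac{\hat V}{V}\xrightarrow{p}1,\qquad\frac{\hat\delta_1^{\rm cf}-\delta_1}{\hat V^{1/2}}\xrightarrow{d}N(0,1).$$
2. *For every sequence $(\lambda,\alpha)$ and every fixed $\kappa$,*
$$\limsup\Pr(\mathcal E_\kappa\text{ holds and }\delta_1\notin\mathrm{CI})\le\eta.$$

The ratio $T_1/T_0$ is unrestricted. Estimation error in the weights enters only through the long-run variances, and no covariance between folds appears. Part 2 requires no assumption on the tuning parameters: an analyst who reports the interval only when $\mathcal E_\kappa$ holds reports a false one with asymptotic probability at most $\eta$.

**Theorem 4 (Original estimator).** *Let Assumptions 4.1 and 4.2 hold, with $J=O(T_1)$. Suppose that one of the following holds:*

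- *(a) the shocks are Gaussian and the estimator is non-interpolating;*
- *(b) the shocks have log-concave densities and $J=o(T_0/\log^3T_0)$;*
- *(c) $J$ is bounded.*

*Then*
$$\frac{\hat\delta_1-\delta_1}{\{\sigma_v^2(\hat\omega)/T_1+\sigma_u^2(\hat\omega)/T_0\}^{1/2}}\xrightarrow{d}N(0,1).$$

Case (a) allows $J>T_0$, and cases (b) and (c) allow every penalty level. For fixed $J$ with $\hat\omega\to\omega^0$ and $T_1/T_0\to\phi^2$, the limit of $\sqrt{T_1}(\hat\delta_1-\delta_1)$ is $N\{0,\sigma_v^2(\omega^0)+\phi^2\sigma_u^2(\omega^0)\}$. This is the form that the limit in WXY's Theorem 3 takes with an unpenalized intercept.

The range in (b) is sharp up to the logarithm. Let $\varepsilon_t,\zeta_{jt},\zeta'_{jt}$ be i.i.d. from a bounded log-concave law with mean zero, variance one and third moment $m_3\ne0$. A standardized Beta$(2,1)$ law is an example. Take constant treatment effects and
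$$Y_{jt}=\frac{\zeta_{jt}-\zeta'_{jt}}{\sqrt2},\qquad Y_{1t}(0)=u_t=\varepsilon_t+\frac1{\sqrt{2J}}\sum_{j=2}^{J+1}(\zeta_{jt}+\zeta'_{jt}).$$
Both assumptions hold. Since $u_t$ is uncorrelated with the controls, the population weights are zero.

**Proposition 5.** *In this model, let $T_1=T_0$, $J/T_0\to\gamma\in(0,1)$, $\alpha=0$ and $\lambda=o(\sqrt{T_0})$. Then $\|\hat\omega\|^2\xrightarrow{p}2\gamma/(1-\gamma)$. The sequence $\sqrt{T_0}(\hat\delta_1-\delta_1)$ is tight, and every subsequential limit has mean $m_3\sqrt{\gamma/2}$.*

Here $\sigma_u^2(\hat\omega)=\sigma_v^2(\hat\omega)=2+\|\hat\omega\|^2$ converges to a constant, so the conclusion of Theorem 4 fails. Theorem 3 still applies whenever $1-1/K>\gamma$. The bias comes from correlation between leverage and error, a mechanism known from Cattaneo et al. (2019) and Lei and Ding (2021).

## 5 Discussion

Dense synthetic controls support normal inference on the ATE even when their weights remain random in the limit. Cross-fitting removes the bias caused by skewed shocks, and the decoupling of the weights makes the usual variance formula valid.

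Our dependence conditions are narrower than those of WXY: we use stationary linear processes with independent, continuous shocks. We do not cover stochastic trends, data-driven tuning, or $J/T_0\to\infty$. Trends and larger donor pools are treated by Chernozhukov, Wüthrich and Zhu (2018) for consistently estimated weights. Our results are asymptotic, and their accuracy in very short panels remains to be studied.

# Supplementary Appendix

## A Preliminaries

The outcome means cancel from both estimators and do not affect the weights or $\hat V$, so we set them to zero. Constants may change from line to line.

Fix one fit, which uses $N\asymp T_0$ periods. Let $\mathbf Z=(y,\mathbf Y)$ have rows $Z_t^\top$ for those periods. Let $\Pi$ be the projection that subtracts the mean on each fitting interval; its rank is at least $N-K$. The weights minimize
$$\Phi(\omega)=\tfrac12\|\Pi\mathbf Z\beta(\omega)\|^2+\mathcal P(\omega).$$
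Write $r=\Pi\mathbf Z\hat\beta$ and $g=\mathbf Y^\top r$. Let $\tilde Z_t=\sum_{s\le q}A_s\xi_{t-s}$, and let $\tilde\omega$ be the weights computed from $\tilde{\mathbf Z}$.

**Operator norms.** Put $|\mathbf M|=\sup_v\|\mathbf Mv\|/(\sqrt N\|v\|_A)$. Let $\Xi_s$ have rows $\xi_{t-s}^\top$ for $1\le t\le T_0$. An $n\times p$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt n+\sqrt p)$ (Latała, 2005). Thus $\mathbb E\|\Xi_s\|\le C\sqrt{T_0}$, and summing over lags gives
$$|\mathbf Z|=O_P(1),\qquad|\mathbf Z-\tilde{\mathbf Z}|=O_P(\rho^q).\tag{1}$$

**Small balls.** Suppose $x\in\mathbb R^N$ has density at most $C^N$, $Q$ is an orthogonal projection, and $M\ge1$. Then, for every $z$ and every $\epsilon>0$,
$$\Pr(\|Qx-z\|\le\epsilon\sqrt N,\ \|x\|\le M\sqrt N)\le(Ce^{2\pi}M)^N\epsilon^{\operatorname{rank}Q}.\tag{2}$$
Indeed, the event lies in a product of two balls. A ball of radius $\sqrt N$ in any dimension has volume at most $e^{\pi N}$, because $e^{-\pi\|x\|^2}$ integrates to one.

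We apply (2) to two vectors.

- The first is $\mathbf Zv$ for fixed $v$ with $\|v\|_A=1$. A unit-norm linear combination of independent variables with densities at most $C$ has density at most $\sqrt2C$ (Rudelson and Vershynin, 2015). Hence $Z_t^\top v$ has a bounded density given earlier shocks, and the joint density is at most $C^N$.
- The second is $y$, conditionally on all shock series except the first. By Assumption 4.2(2), this conditioning fixes $\mathbf Y$, and the same argument bounds the conditional density by $C^N$.

**Sums over intervals.** Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_A$. Summing over an orthonormal basis shows that
$$\mathbb E(z^\top v)^2\le a^2\|v\|_A^2\ \text{ for all }v\quad\Longrightarrow\quad\mathbb E\|z\|_*^2\le(J+1)a^2.\tag{3}$$
For an interval $I$, collecting the coefficient of each shock gives the Beveridge–Nelson decomposition (Phillips and Solo, 1992):
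$$\sum_{t\in I}Z_t=\Psi\sum_{t\in I}\xi_t+R_I,\qquad R_I=\sum_tB_t\xi_t,\qquad\|B_t^\top v\|\le C\rho^{d(t)}\|v\|_A.\tag{4}$$
Here $d(t)$ is the distance from $t$ to the nearer endpoint of $I$. In particular, $\mathbb E(R_I^\top v)^2\le C\|v\|_A^2$. The same decomposition holds for $\tilde Z_t$ and for $\delta_{1t}-\delta_1$.

**Optimality.** The first-order condition states that $g^\top\omega\le\mathcal P(\omega)$ for all $\omega$, with equality at $\hat\omega$. Put $\mathcal R(\omega)=\mathcal P(\omega)-g^\top\omega\ge0$. Expanding the square gives
$$\Phi(\omega)-\Phi(\hat\omega)=\tfrac12\|\Pi\mathbf Y(\omega-\hat\omega)\|^2+\mathcal R(\omega).\tag{5}$$
Let $\chi_j=\operatorname{sign}(g_j)1\{|g_j|>\lambda\alpha\}$. The inequality $g^\top\chi\le\mathcal P(\chi)$ gives $\sum_j(|g_j|-\lambda\alpha)_+\le\lambda(1-\alpha)$. Therefore
$$\begin{aligned}\mathcal R(\omega)&\ge\sum_j\big\{\lambda\alpha|\omega_j|+(|g_j|-\lambda\alpha)_+\|\omega\|_\infty-g_j\omega_j\big\}\\&\ge\sum_j\big||g_j|-\lambda\alpha\big|\cdot\big|\omega_j-\chi_j\|\omega\|_\infty\big|.\end{aligned}\tag{6}$$
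Since $\mathcal R(\hat\omega)=0$, we have $\hat\omega_j=\chi_j\|\hat\omega\|_\infty$ whenever $|g_j|\ne\lambda\alpha$.

## B Stability of the Weights

When $J>N$, the objective is not strongly convex. Bayati and Montanari (2012) and Celentano, Montanari and Wei (2023) recover local curvature for the Gaussian Lasso by counting nearly tight subgradient coordinates. We follow that strategy, but obtain the count from (2), which tolerates serial dependence and strong factors.

**Lemma 6.** *Let $\Gamma(\omega)=\{\Phi(\omega)-\Phi(\hat\omega)\}/N$. The following hold on $\mathcal E_\kappa$.*

1. *$\|\hat\beta\|_A=O_P(1)$.*
2. *$\|\omega-\hat\omega\|_A\le O_P(1)\{\Gamma(\omega)^{1/2}+\Gamma(\omega)\}$, uniformly in $\omega$.*
3. *If $\omega'$ is a minimizer for data $\mathbf Z'$ and $\epsilon'=|\Pi(\mathbf Z'-\mathbf Z)|=o_P(1)$, then $\|\omega'-\hat\omega\|_A=O_P(\epsilon')$.*

*Proof.* By (1), it suffices to work on $\{|\mathbf Z|\le M\}$ for fixed $M\ge1$. Constants may depend on $M$ and $\kappa$, and we discard events of probability $o(1)$.

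*Step 1: restricted invertibility.* Let $L$ be the span of the eigenvectors of $A_0A_0^\top$ whose eigenvalues exceed $C$, so that $\dim L=o(N)$. For a set $B$ of controls and $\chi'\in\{0,\pm1\}^J$, put
$$\mathcal V(B,\chi')=L+\operatorname{span}\{e_1,\chi',e_j:j\in B\},$$
where the $e_j$ are coordinate vectors. We claim that, for a small constant $\epsilon>0$,
$$\|\Pi\mathbf Zv\|\ge\epsilon\sqrt N\|v\|_A\quad\text{whenever }v\in\mathcal V(B,\chi'),\ |B|\le(1-\kappa/4)N.\tag{7}$$
There are at most $6^J\le C^N$ such subspaces. The unit sphere of each has an $\epsilon/M$-net with at most $(3M/\epsilon)^{(1-\kappa/4)N+o(N)}$ points. If (7) fails, some net point satisfies $\|\Pi\mathbf Zv\|\le2\epsilon\sqrt N$. By (2), the total probability of this is at most $(C\epsilon^{\kappa/5})^N$, which vanishes for small $\epsilon$. Fix such an $\epsilon$.

Let $F$ be the set of free weights. Then $\hat\omega\in\operatorname{span}\{\chi',e_j:j\in F\}$ for some $\chi'$, so (7) applies to $\hat\beta$ on $\mathcal E_\kappa$. Also $\Phi(\hat\omega)\le\Phi(0)$ gives $\|r\|\le\|y\|\le C\sqrt N$. Hence $\|\hat\beta\|_A\le C$, which proves part 1.

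*Step 2: few coordinates are nearly tight.* Let
$$B=\{j:\big||g_j|-\lambda\alpha\big|\le\theta\sqrt N\},\qquad n'=\lfloor(1-\kappa/2)N\rfloor.$$
We claim that $|B|<n'$ on $\mathcal E_\kappa$ for a small constant $\theta>0$. Otherwise there are a set $B'$ of size $n'$ and signs $\varsigma\in\{\pm1\}^{B'}$ with $\|g_{B'}-\lambda\alpha\varsigma\|\le\theta N$.

Let $\mathbf M=\Pi\mathbf Y_{B'}$, let $Q$ project onto its column space, and put $z=\lambda\alpha\mathbf M(\mathbf M^\top\mathbf M)^{-1}\varsigma$. By (7) and Assumption 4.2(1), the singular values of $\mathbf M$ are at least $c\sqrt N$. Since $\mathbf M^\top r=g_{B'}$ and $Q\Pi=Q$,
$$\|Q(y-\mathbf Y\hat\omega)-z\|\le C\theta\sqrt N.$$
Take a $\theta$-net of the $\|\cdot\|_A$-ball of radius $C$ in $\operatorname{span}\{\chi',e_j:j\in F\}$, with at most $(C/\theta)^{(1-\kappa)N+1}$ points. The last display then holds, with a larger $C$, for some net point $\omega$ in place of $\hat\omega$.

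For fixed $(B',\varsigma,\omega)$, the objects $Q$, $z$ and $\mathbf Y\omega$ depend only on the controls. The conditional form of (2) bounds the probability of this event by $C^N\theta^{n'}$. There are at most $C^N$ choices of $(F,\chi',B',\varsigma)$. The total probability is therefore at most $C^N\theta^{\kappa N/2-2}$, which vanishes for small $\theta$.

*Step 3: growth.* Let $D=\omega-\hat\omega$. By (6), for $j\notin B$,
$$D_j=\chi_j(\|\omega\|_\infty-\|\hat\omega\|_\infty)+d_j,\qquad\sum_{j\notin B}|d_j|\le\frac{\mathcal R(\omega)}{\theta\sqrt N}.$$
Enlarge $B$ to $B^+$ by adding the $\lfloor\kappa N/4\rfloor$ indices with the largest $|d_j|$, or all remaining indices if there are fewer. The other $d_j$ form a vector $d'$ with
$$\|d'\|\le\|d\|_1/\lfloor\kappa N/4\rfloor^{1/2}\le C\mathcal R(\omega)/N.$$
Let $D'$ be the projection of $d'$ onto $L^\perp$. Then $\|D'\|_A\le C\mathcal R(\omega)/N$ and $D-D'\in\mathcal V(B^+,\chi)$. Applying (7) to $D-D'$ yields
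$$\|D\|_A\le C\{\|\Pi\mathbf YD\|/\sqrt N+\mathcal R(\omega)/N\}.$$
Together with (5), this proves part 2.

*Step 4: perturbation.* Let $\Phi'$ be the objective for $\mathbf Z'$. Choose $\omega$ on the segment from $\hat\omega$ to $\omega'$ with $\|D\|_A=\min\{1,\|\omega'-\hat\omega\|_A\}$. Convexity gives $\Phi'(\omega)\le\Phi'(\hat\omega)$. Moreover, $\Phi-\Phi'$ is a quadratic form in $\beta$ of norm at most $CN\epsilon'$. Hence
$$N\Gamma(\omega)\le(\Phi-\Phi')(\omega)-(\Phi-\Phi')(\hat\omega)\le CN\epsilon'\|D\|_A.$$
Part 2 gives $\|D\|_A\le C\epsilon'<1$. Thus $\omega=\omega'$, which proves part 3. ∎

In particular, (1) gives
$$\|\hat\omega-\tilde\omega\|_A=O_P(\rho^q)\quad\text{on }\mathcal E_\kappa.\tag{8}$$

## C Proofs for the Weights

### C.1 Proof of Theorem 1

The rank vector of a continuous i.i.d. sample is uniform and independent of its order statistics (Hájek and Šidák, 1967). The variables $\xi^*$ depend only on the ranks and the auxiliary samples. The block averages depend only on the original order statistics. This proves the independence claim.

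In a block of length $n$, put $w_i^2=n^{-1}\sum_t(\xi_{ti}-\xi^*_{ti})^2$. This is the mean squared distance between two independent sorted samples. Let $w$ be the largest $w_i$ over all series and blocks.

Write $\xi_t-\xi_t^*=\Delta+E_t$, where $\Delta$ is the block average of the difference, and let $\mathbf E$ have rows $E_t^\top$. Condition on both sets of order statistics. The columns of $\mathbf E$ are then independent, uniformly permuted zero-sum vectors with squared norms at most $nw^2$. Each has second-moment matrix at most $2w^2$ times the identity.

For independent positive semidefinite $n\times n$ matrices $X_i$ with norms at most $a$, Tropp (2015, Theorem 5.1.1) gives $\mathbb E\|\sum X_i\|\le(e-1)\|\sum\mathbb EX_i\|+a\log n$. Applied to the outer products of the columns, this yields
$$\|\mathbf E\|=O_P(w\sqrt{T_0\log T_0}).$$

If $t$ lies in a fitting interval, then $t-q,\dots,t$ lie in one block, so
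$$\tilde Z_t-Z_t^*=\Big(\sum_{s\le q}A_s\Big)\Delta+\sum_{s\le q}A_sE_{t-s}.$$
The projection $\Pi$ removes the first term. With (1), it follows that
$$|\Pi(\mathbf Z-\mathbf Z^*)|=O_P(w\sqrt{\log T_0}+\rho^q).\tag{9}$$
By Lemma 6, it remains to bound $w$.

*General shocks.* Clip both samples at $\pm a$, where $a=T_0^{1/8}$. Clipping preserves order. The mean squared distance between the clipped sorted samples is at most $4a^2\|\hat F-\hat F'\|_\infty$, where $\hat F,\hat F'$ are the empirical distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, this is $O_P(T_0^{-1/4}\sqrt{\log T_0})$ uniformly over the $O(T_0)$ series.

The mean squared clipping error is at most $n^{-1}\sum_t\xi_{ti}^21\{|\xi_{ti}|>a\}$, whose expectation is $O(a^{-2})$. By Rosenthal's inequality, its deviation from that expectation has $L^{\nu/2}$ norm $O(T_0^{-1/2})$. The largest deviation is therefore $O_P(T_0^{2/\nu-1/2})$. Since $\nu>4$, $w$ is polynomially small in probability.

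*Log-concave shocks.* For a log-concave law of unit variance, the expected squared 2-Wasserstein distance to its empirical law is at most $C\log n/n$ (Bobkov and Ledoux, 2019, Chapter 6). Thus $\mathbb Ew_i\le C\sqrt{\log n/n}$. Such laws, and hence their products, have uniformly bounded Poincaré constants (Bobkov, 1999). Every 1-Lipschitz function of the samples therefore exceeds its mean by $x$ with probability at most $Ce^{-cx}$ (Ledoux, 2001, Chapter 3). Since $w_i$ is $\sqrt{2/n}$-Lipschitz, a union bound gives $w=O_P(T_0^{-1/2}\log T_0)$. ∎

### C.2 Proof of Proposition 2

Work on $\{|\mathbf Z|\le M\}$. The vector $u=y-\mathbf Y\omega^0$ is independent of $\mathbf Y$ and is Gaussian with covariance $\Sigma$, where $\|\Sigma\|\le C$. So $\|u\|\le C\sqrt N$ with probability tending to one.

Let $L'$ be the projection of $L$ onto the control coordinates. Let $Q$ project onto $\operatorname{range}(\Pi)\cap(\mathbf YL')^\perp$. Its rank is $N-o(N)$, so (2) gives $\|Qu\|^2\ge cN$ with probability tending to one.

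The matrix $Q\mathbf Y$ annihilates $L'$, and a weight vector orthogonal to $L'$ lies in $L^\perp$. Hence
$$|u^\top Q\mathbf Y\omega|\le CN\|\omega\|\le CN\sqrt J\|\omega\|_\infty.$$
For a small constant $a\in(0,1)$, the vector $z=aQu$ therefore satisfies $|z^\top\mathbf Y\omega|\le\mathcal P(\omega)$ for all $\omega$. It follows that
$$\Phi(\hat\omega)\ge z^\top r-\tfrac12\|z\|^2+\mathcal P(\hat\omega)\ge\tfrac a2\|Qu\|^2-\mathcal P(\omega^0),$$
and so
$$u^\top r=\|r\|^2+g^\top(\hat\omega-\omega^0)\ge\Phi(\hat\omega)-\mathcal P(\omega^0)\ge cN.\tag{10}$$

Given $\mathbf Y$, the residual $r$ is the projection of $\Pi y$ onto the convex set $\{z\in\operatorname{range}(\Pi):\mathbf Y^\top z\in\partial\mathcal P(0)\}$. It is thus a 1-Lipschitz function of $u$, with $\|r\|\le\|y\|$. For standard normal $x$ and Lipschitz $f$, the second-order Stein identity (Bellec and Zhang, 2021) states that
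$$\mathbb E(x^\top f-\operatorname{div}f)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\{(\nabla f)^2\}.$$
Taking $f(x)=\Sigma^{1/2}r(\Sigma^{1/2}x)$ gives
$$u^\top r=\operatorname{tr}(\Sigma\nabla r)+O_P(\sqrt N)\le C\operatorname{rank}(\nabla r)+O_P(\sqrt N).$$

By (6), every free weight has $g_j=\pm\lambda\alpha$. A Lipschitz function has zero gradient almost everywhere on each level set, so $\mathbf Y_F^\top\nabla r=0$ almost surely. Since $A_0$ has full row rank, $\mathbf Y$ has a density, and $\mathbf Y_F$ has rank $\min\{|F|,N\}$ almost surely. Thus $\operatorname{rank}(\nabla r)\le(N-|F|)_+$.

With (10), this gives $|F|\le(1-\kappa)N$ for some $\kappa>0$ depending on $M$, outside an event of probability $o(1)$. Letting $M\to\infty$ completes the proof. ∎

## D Proofs for the Average Treatment Effects

We take $\delta_1=0$ without loss of generality. In D.1 and D.2, stochastic orders hold on $\mathcal E_\kappa$ for an arbitrary fixed $\kappa$.

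### D.1 Proof of Theorem 3

Define $\tilde\omega^{(0)}$ and $\omega^{*(0)}$ by averaging over folds. For $t\in I_k$, put
$$\tilde x_t=\tilde Z_t^\top\tilde\beta^{(k)}+1\{k=0\}\sum_{s\le q}b_s^\top\xi_{t-s}.$$
By (3), the sums of $Z_t$ and $Z_t-\tilde Z_t$ over an interval $I$ have mean squared dual norms at most $CJ|I|$ and $C\rho^{2q}J|I|$. The truncation error in the summed effects has variance at most $C\rho^{2q}|I|$. By (8), replacing $x_t$ with $\tilde x_t$ therefore changes $\sqrt{n_k}\bar x_k$ by $O_P(\sqrt J\rho^q)=o_P(1)$. The same holds for $\hat\sigma_k$, because a sample standard deviation is a seminorm.

The buffers make $\tilde\beta^{(k)}$ independent of all shocks dated in $I_k$ or in the $q$ preceding periods. Condition on $\tilde\beta^{(k)}$, and let
$$\tilde c_k=\sum_{s\le q}\big(A_s^\top\tilde\beta^{(k)}+1\{k=0\}b_s\big).$$
With $\bar\xi_k$ the average shock over $I_k$, (4) gives
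$$\sqrt{n_k}\bar x_k=\sqrt{n_k}\,\bar\xi_k^\top\tilde c_k+o_P(1).$$
Applied to each run, (4) shows that the normalized run sums are i.i.d. with variance $\|\tilde c_k\|^2$ and fourth moment at most $C\|\tilde c_k\|^4$, up to remainders with mean square $O(\|\tilde\beta^{(k)}\|_A^2/\ell)$. Chebyshev's inequality then gives $\hat\sigma_k=\|\tilde c_k\|+o_P(1)$.

Now put $c_k^*=\Psi^\top\beta^{*(k)}+1\{k=0\}b$. Theorem 1 and (8) give $\|\tilde c_k-c_k^*\|=o_P(1)$. The pair $(\tilde c_k,c_k^*)$ is independent of the shocks in $I_k$. Conditionally on this pair, $\sqrt{n_k}\,\bar\xi_k^\top(\tilde c_k-c_k^*)$ has mean zero and variance $\|\tilde c_k-c_k^*\|^2$, so it is $o_P(1)$.

Define
$$V^*=\frac{\|c_0^*\|^2}{T_1}+\frac1{K^2}\sum_{k=1}^K\frac{\|c_k^*\|^2}{n_k},\qquad G=\frac{\bar\xi_0^\top c_0^*-K^{-1}\sum_{k=1}^K\bar\xi_k^\top c_k^*}{\sqrt{V^*}}.$$
Assumption 4.2 gives $V^*\ge c(T_0^{-1}+T_1^{-1})$. We have thus shown that, on $\mathcal E_\kappa$,
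$$\frac{\hat V}{V^*}=1+o_P(1),\qquad\frac V{V^*}=1+o_P(1),\qquad\frac{\hat\delta_1^{\rm cf}}{\hat V^{1/2}}=G+o_P(1).$$

By Theorem 1, $(c_0^*,\dots,c_K^*)$ is independent of $(\bar\xi_0,\dots,\bar\xi_K)$. Given the former, $G$ has the law of a weighted sum of independent shocks. The squared coefficients sum to one, and each is at most $1/\min_kn_k$. The Berry–Esseen theorem gives $G\xrightarrow{d}N(0,1)$, without reference to $\mathcal E_\kappa$. Part 2 follows, and letting $\kappa\downarrow0$ gives part 1. ∎

### D.2 Proof of Theorem 4

*Step 1: the weights barely depend on shocks near the ends of the sample.* Let $h=\lfloor\sqrt{T_0}\rfloor$. Draw $\tau$ uniformly from $\{h+1,\dots,2h\}$, independently of the data, and put
$$W=\{\tau+1,\dots,T_0-\tau\},\qquad Z_t^\circ=\sum_sA_s\xi_{t-s}1\{t-s\in W\}.$$
Let $\omega^\circ$ minimize the corresponding objective $\Phi^\circ$ subject to $\|\beta\|_A\le\log T_0$.

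Given $\tau$, the vector $\omega^\circ$ is independent of the shocks outside $W$. Hence $\mathbb E\|(\mathbf Z-\mathbf Z^\circ)\beta^\circ\|^2\le Ch\log^2T_0$, and (1) gives
$$\Phi(\omega^\circ)\le\Phi^\circ(\omega^\circ)+O_P(T_0^{3/4}\log^2T_0).$$

Next, let $v$ have entries $1\{t\in W\}Z_t^\top\hat\beta$. The $t$-th entry of $\mathbf Z^\circ\hat\beta-v$ is
$$\sum_s\big(1\{t-s\in W\}-1\{t\in W\}\big)\,\xi_{t-s}^\top A_s^\top\hat\beta.$$
The two indicators differ with probability at most $2s/h$. Taking expectations over $\tau$ alone, Minkowski's inequality gives
$$\big(\mathbb E_\tau\|\mathbf Z^\circ\hat\beta-v\|^2\big)^{1/2}\le C\|\hat\beta\|_A\sum_s\sqrt{s/h}\,\rho^s\|\Xi_s\|=O_P(T_0^{1/4}).$$
Also $\|\Pi v\|\le\|v-\hat\mu\mathbf 1\|\le\|r\|+2\sqrt h|\hat\mu|$, and $\hat\mu=O_P(1)$ by (1). Therefore
$$\Phi^\circ(\hat\omega)\le\Phi(\hat\omega)+O_P(T_0^{3/4}).$$
Since $\|\hat\beta\|_A=O_P(1)$, we may assume that $\hat\omega$ satisfies the constraint, so $\Phi^\circ(\omega^\circ)\le\Phi^\circ(\hat\omega)$. Lemma 6(2) now gives
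$$\|\hat\omega-\omega^\circ\|_A=O_P(T_0^{-1/8}\log T_0).\tag{11}$$

*Step 2: the remainders are negligible.* Let $H=\{1-q,\dots,T_0\}$, and write $\sum_{t=1}^{T_0}Z_t=\Psi\sum_{t\in H}\xi_t+R$. By (3) and (4),
$$\|R\|_*=O_P(\sqrt{qJ}),\qquad\|R_{I_0}\|_*=O_P(\sqrt J).$$
In both remainders, the shocks dated in $W$ contribute a vector of dual norm $O_P(\sqrt J\rho^h)$. The other shocks are independent of $\beta^\circ$ given $\tau$. Thus $R^\top\beta^\circ=O_P(\sqrt q)$ and $R_{I_0}^\top\beta^\circ=O_P(1)$. Together with (11) and $J=O(\min\{T_0,T_1\})$, this gives $R^\top\hat\beta=o_P(\sqrt{T_0})$ and $R_{I_0}^\top\hat\beta=o_P(\sqrt{T_1})$. Hence
$$\hat\delta_1=\bar\xi_0^\top(\Psi^\top\hat\beta+b)-\frac1{T_0}\sum_{t\in H}\xi_t^\top\Psi^\top\hat\beta+o_P(T_0^{-1/2}+T_1^{-1/2}).\tag{12}$$

*Step 3: decoupling.* In cases (b) and (c), $\mathcal E_{1/2}$ holds for all large $T_0$, and Theorem 1 gives $\sqrt J\|\hat\omega-\omega^*\|_A=o_P(1)$.

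In case (a), redefine $\xi_t^*$ as $\xi_t$ minus its average over $H$. For Gaussian shocks, these deviations are independent of that average. Now $\mathbf E=0$ in the derivation of (9), so Lemma 6 gives $\sqrt J\|\hat\omega-\omega^*\|_A=O_P(\sqrt J\rho^q)=o_P(1)$.

In every case, (3) lets us replace $\hat\beta$ by $\beta^*$ in (12). The vector $\beta^*$ is independent of $(\bar\xi_0,\sum_H\xi_t)$, and $|H|/T_0\to1$. The Berry–Esseen argument of D.1 completes the proof. ∎

### D.3 Proof of Proposition 5

Write $n=T_0$. Since $\|g\|\le\|g\|_1\le\lambda$, (7) shows that $\hat\omega$ is within $O_P(\lambda/n)$ of the least squares weights. This changes $\sqrt n\hat\delta_1$ by $O_P(\sqrt J\lambda/n)=o_P(1)$, so we may take $\lambda=0$. Put
$$M=\mathbf Y^\top\mathbf Y,\qquad M_t=M-Y_t^\top Y_t,\qquad\mathbf H=\mathbf YM^{-1}\mathbf Y^\top,\qquad h_t=\mathbf H_{tt}.$$

*Leverages.* A matrix with i.i.d. bounded, centered, unit-variance entries and aspect ratio bounded away from one has least singular value at least $c\sqrt n$, except with exponentially small probability (Rudelson and Vershynin, 2009). We may therefore assume $\|M_t^{-1}\|\le C/n$. The exceptional events are negligible in the expectations below because $0\le h_t\le1$.

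By the Sherman–Morrison formula, $h_t=f(a_t)$, where $f(a)=a/(1+a)$ and $a_t=Y_tM_t^{-1}Y_t^\top$. Given $M_t$, the variable $a_t$ has mean $\tau_t=\operatorname{tr}M_t^{-1}$. The centered quadratic form $a_t-\tau_t$ has $L^4$ norm at most $C\|M_t^{-1}\|_F=O(n^{-1/2})$. Also $|\tau_t-\operatorname{tr}M^{-1}|\le C/n$. Since $\sum_th_t=J$, it follows that
$$\mathbb E\sum_t(h_t-J/n)^2=O(1),\qquad f(\tau_t)\xrightarrow{p}\gamma,\qquad\operatorname{tr}M^{-1}\xrightarrow{p}\frac\gamma{1-\gamma}.$$
Direct calculation gives $\mathbb E[u_tY_{jt}Y_{kt}]=1\{j=k\}m_3/\sqrt{2J}$. Expanding $f$ about $\tau_t$ and using $af'(a)=f(a)\{1-f(a)\}$, we obtain
$$\sqrt n\,\mathbb E[h_tu_t]\to(1-\gamma)m_3\sqrt{\gamma/2}.\tag{13}$$

*The intercept.* Let $U=n^{-1/2}\mathbf 1^\top(I-\mathbf H)u$, so that
$$\sqrt n\,U=\Big(1-\frac Jn\Big)\sum_tu_t-\sum_t\Big(h_t-\frac Jn\Big)u_t-\sum_{s\ne t}\mathbf H_{st}u_t.$$
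Exchanging $\zeta_{jt}$ and $\zeta'_{jt}$ for all $j$ reverses the sign of $Y_t$ and fixes $u_t$. Conditionally on the data up to these signs, the last sum has mean zero and variance
$$\sum_{s<t}\mathbf H_{st}^2(u_s+u_t)^2\le2\|u\|^2.$$
By the Cauchy–Schwarz and Hölder inequalities, the middle sum has $L^{4/3}$ norm $O(\sqrt n)$. Hence $U$ is uniformly integrable, and (13) gives $\mathbb EU\to-(1-\gamma)m_3\sqrt{\gamma/2}$.

The same sign argument gives $\mathbf 1^\top(I-\mathbf H)\mathbf 1=n-J+O_P(\sqrt n)$. Since $\hat\mu=\mathbf 1^\top(I-\mathbf H)u/\mathbf 1^\top(I-\mathbf H)\mathbf 1$, we get
$$\sqrt n\hat\mu=\frac U{1-\gamma}+o_P(1).$$

*The weights.* We have $\hat\omega=M^{-1}\mathbf Y^\top(u-\hat\mu\mathbf 1)$. Thus $\|\hat\omega\|^2=u^\top\Lambda u+o_P(1)$, where $\Lambda=\mathbf YM^{-2}\mathbf Y^\top$ has norm at most $C/n$. By the sign argument, the off-diagonal part of $u^\top\Lambda u$ is centered with conditional variance at most $Cn^{-2}\sum_tu_t^4=o_P(1)$.

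For the diagonal, $n\Lambda_{tt}=n(1-h_t)^2Y_tM_t^{-2}Y_t^\top$. The quadratic form bound, now applied to $nM_t^{-2}$, shows that these numbers have mean squared deviation $o_P(1)$ from their average $\operatorname{tr}M^{-1}$. Since $\mathbb Eu_t^2=2$, we get $\|\hat\omega\|^2\xrightarrow{p}2\gamma/(1-\gamma)$.

Finally,
$$\sqrt n\hat\delta_1=n^{-1/2}\sum_{t>n}(u_t-Y_t\hat\omega)-\sqrt n\hat\mu.$$
Conditionally on the pre-treatment data, the first term converges to $N\{0,2/(1-\gamma)\}$. Tightness follows, and uniform integrability of $U$ shows that every subsequential limit has mean $m_3\sqrt{\gamma/2}$. ∎
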